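# A Short Convergence Proof for Two Incremental Subgradient Algorithms with Dynamic Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Wang proposed two dynamic step size rules for the incremental minimization of a sum of convex functions over a closed convex set. Their two convergence theorems state that, for a feasible starting point and subgradients bounded along the iterates, the best value found tends to the optimal value. We derive both theorems from one elementary inequality, which is proved in full. The first algorithm is read with the descent test that their analysis uses. Our proof needs neither square summability of the steps, nor a convergence theorem for diminishing steps, nor the existence of a minimizer. It also covers the returns to the best known point made by the first algorithm, which the original argument does not account for.

**Keywords** Separable convex optimization; Incremental subgradient algorithm; Dynamic step size; Target level

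## 1 Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. This note concerns the problem

$$\min_{x\in X} f(x):=\sum_{i=1}^m f_i(x). \tag{1.1}$$

The incremental subgradient algorithm of Nedić and Bertsekas [2] visits the components in turn. Its $k$th *cycle* starts from $\varphi_{0,k}=x^k$, computes

$$\varphi_{i,k}=P_X(\varphi_{i-1,k}-\alpha_k g_{i,k}),\qquad g_{i,k}\in\partial f_i(\varphi_{i-1,k}),\qquad i=1,\dots,m, \tag{1.2}$$

and outputs $\varphi_{m,k}$. A dynamic rule chooses $\alpha_k$ by Polyak's formula [3], with a target level in place of the unknown optimal value. Goffin and Kiwiel [4] analyzed Brännlund's rule for adjusting the level, and that rule was carried over to (1.2) in [2].

Yang and Wang [1] introduced two variants and stated their convergence in [1, Theorems 3.1 and 3.2]. Their proof of the first theorem follows the route of [2, Proposition 2.7], also taken in [5]. Assuming nonconvergence, one shows that $\sum\alpha_k^2<\infty$ and $\sum\alpha_k=\infty$, and then invokes a separate convergence theorem for such steps. You and Li [6] gave a more direct argument for a related mirror descent method. These arguments sum a distance inequality over a whole tail of the iterates. The first algorithm of [1], however, resets the iterate to the best known point, and the inequality cannot be summed across a reset (Example 4.1).

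We show that the resets can be used instead. They make each group of cycles start at the best known point $z$, with level $f(z)-\delta$. Suppose that some feasible $u$ beats every iterate by a fixed margin. Then the segment from $z$ to $u$ meets the level within distance $O(\delta)$ of $z$. Comparing with that nearby point shows that the group has path length $O(\delta)$. But $\delta$ is halved only after a long path, so it cannot tend to zero, and this gives the contradiction. The second theorem follows from the same inequality in a few lines.

Several ingredients are known. The estimate for one cycle is [2, Lemma 2.1], which we reprove. Bounding $\sum\alpha_k$ directly is done in [6, Lemma 4.3] and in the standard treatment of Polyak steps with an estimated optimal value [7]. Our proof of the second theorem is an instance of that argument, and the saving over [1] there is modest. Using convexity to relate a level near the best point to the global optimality gap is an idea found in the ballstep methods of Kiwiel, Larsson and Lindberg [8]. Our contribution is to combine these ideas into a short, complete proof of the theorems of [1].

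Section 2 fixes notation. Section 3 contains the algorithms and all of the proof. Section 4 gives two examples about the formulation, and Section 5 concludes.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $f^*:=\inf_X f\in[-\infty,\infty)$. Only two standard facts are used:

- $\|P_X(x)-y\|\le\|x-y\|$ for all $x\in\mathbb R^n$ and $y\in X$.
- A convex function $h:\mathbb R^n\to\mathbb R$ has at each $x$ a subgradient $g\in\partial h(x)$, meaning that $h(y)\ge h(x)+\langle g,y-x\rangle$ for all $y$.

The *record point* $x^k_{rec}$ is the earliest point of least $f$-value in the list $x^0,\varphi_{m,0},\dots,\varphi_{m,k-1}$. We put $f^k_{rec}:=f(x^k_{rec})$ and $f^{-1}_{rec}:=+\infty$.

The starting point $x^0$ is taken in $X$, since otherwise $f^0_{rec}$ could lie below $f^*$. Thus $\{f^k_{rec}\}$ is nonincreasing and $f^k_{rec}\ge f^*$. If it does not tend to $f^*$, then there are $u\in X$ and $\varepsilon>0$ such that

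$$f^k_{rec}\ge f(u)+\varepsilon\qquad\text{for all }k. \tag{2.1}$$

## 3 The algorithms and their convergence

We make the same boundedness assumption as [1, 2].

**Assumption 3.1.** There are $C_1,\dots,C_m>0$ such that $\|g\|\le C_i$ whenever $g\in\partial f_i(x^k)\cup\partial f_i(\varphi_{i-1,k})$, for all $i$ and $k$.

Put $C:=C_1+\dots+C_m$. Both algorithms choose a level $f^k_{lev}$ and run the cycle (1.2) with

$$\alpha_k=\gamma_k\,\frac{f(x^k)-f^k_{lev}}{C^2},\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma<2. \tag{3.1}$$

**Algorithm A** ([1, Algorithm 3.2]).

**Step 0.** Take $x^0\in X$ and $\delta_0,R_0>0$. Put $k=l=k(0)=0$, $\sigma=0$, $R=R_0$, $p=1$ and $v=f(x^0)$.

**Step 1.** If $f(x^k)\le v-\delta_0/p$, halve $R$, put $v=f^k_{rec}$, and increase $p$ by one.

**Step 2.** Test for the following two events.

- *Success:* $f(x^k)\le f^{k(l)}_{rec}-\delta_l/2$. In this case put $\delta_{l+1}=\delta_l$.
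- *Failure:* there is no success and $\sigma>R$. In this case put $\delta_{l+1}=\delta_l/2$ and *reset* $x^k$ to $x^k_{rec}$.

After either event, put $k(l+1)=k$ and $\sigma=0$, and increase $l$ by one.

**Step 3.** Run a cycle with $f^k_{lev}=f^{k(l)}_{rec}-\delta_l$, and put $x^{k+1}=\varphi_{m,k}$. Add $C\alpha_k$ to $\sigma$, increase $k$ by one, and return to Step 1.

**Algorithm B** ([1, Algorithm 3.3]).

**Step 0.** Take $x^0\in X$ and $\delta_0>0$. Put $k=l=0$.

**Step 1.** If $f(x^k)\le f^{k-1}_{rec}-\delta_l/2$, put $f^k_{lev}=f^k_{rec}-\delta_l$. Otherwise put $f^k_{lev}=f^{k-1}_{rec}-\delta_l$, then increase $l$ by one and put $\delta_l=\delta_0/\sqrt l$.

**Step 2.** Run a cycle, put $x^{k+1}=\varphi_{m,k}$, increase $k$ by one, and return to Step 1.

In [1] the algorithms stop when $x^k$ is optimal. There is then nothing to prove, so we consider infinite runs.

Algorithm A corrects two slips in the printed listing, in both cases following the proof of [1, Lemma 3.3]. The counter $p$ starts at $1$, so that $\delta_0/p$ is defined. The success test, which that proof uses but the listing omits, is included. Convergence can fail without it (Example 4.2).

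From now on, $x^k$ denotes the point from which cycle $k$ actually starts, after any reset. The following lemma is the only estimate we need.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let cycles $r,\dots,s$ be run with steps (3.1) and no reset between them. If $y\in X$ and $f(y)\le f^k_{lev}<f(x^k)$ for $r\le k\le s$, then*

$$\|\varphi_{m,s}-y\|^2+(2-\overline\gamma)\sum_{k=r}^{s}\alpha_k\big(f(x^k)-f(y)\big)\le\|x^r-y\|^2. \tag{3.2}$$

*Proof.* Fix $k$, and write $\varphi_i=\varphi_{i,k}$, $\alpha=\alpha_k>0$ and $S_i=C_1+\dots+C_i$, with $S_0=0$. The $i$th substep moves the point by at most $\alpha C_i$, so $\|\varphi_{i-1}-x^k\|\le\alpha S_{i-1}$. The subgradient inequality at $x^k$ then gives $f_i(\varphi_{i-1})\ge f_i(x^k)-\alpha C_iS_{i-1}$. Hence

$$\begin{aligned}\|\varphi_i-y\|^2&\le\|\varphi_{i-1}-\alpha g_{i,k}-y\|^2\\&\le\|\varphi_{i-1}-y\|^2-2\alpha\big(f_i(\varphi_{i-1})-f_i(y)\big)+\alpha^2C_i^2\\&\le\|\varphi_{i-1}-y\|^2-2\alpha\big(f_i(x^k)-f_i(y)\big)+\alpha^2(S_i^2-S_{i-1}^2).\end{aligned}$$

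Sum over $i$, and note that $\alpha C^2\le\overline\gamma\,(f(x^k)-f(y))$ by (3.1). This gives

$$\|\varphi_{m,k}-y\|^2\le\|x^k-y\|^2-(2-\overline\gamma)\,\alpha_k\big(f(x^k)-f(y)\big).$$

Summing over $k$ yields (3.2). □

### 3.1 Convergence of Algorithm A

Call the cycles run with a given value of $l$ *group $l$*, and let $z_l:=x^{k(l)}$ be its starting point. This is the record point at time $k(l)$. After a failure that is the effect of the reset. After a success it holds because the current point is the first to pass the success threshold. In particular, $z_{l+1}$ is either $z_l$ or the output of a cycle of group $l$. By Steps 2 and 3, every cycle $k$ of group $l$ satisfies

$$f^k_{lev}=f(z_l)-\delta_l<f(x^k)-\delta_l/2. \tag{3.3}$$

**Theorem 3.1.** *Under Assumption 3.1, Algorithm A satisfies $\lim_{k\to\infty}f^k_{rec}=f^*$.*

*Proof.* Suppose not, and take $u$ and $\varepsilon$ as in (2.1).

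The $p$th halving of $R$ lowers $v$ by at least $\delta_0/p$, while $v$ stays above $f(u)$. Since the harmonic series diverges, $R$ reaches a final value $\rho>0$. Every group ends, because by (3.3) each of its cycles adds at least $\underline\gamma\delta_l/(2C)$ to $\sigma$. A success keeps $\delta_l$ and lowers the record by at least $\delta_l/2$, so there is no infinite string of consecutive successes. Thus infinitely many groups fail, and $\delta_l\to0$.

Choose $l_0$ with $\delta_{l_0}\le\varepsilon$. For $l\ge l_0$, put

$$y_l:=z_l+\frac{\delta_l}{\varepsilon}(u-z_l)\in X.$$

By (2.1) and convexity, both $f(u)$ and $f(y_l)$ are at most the level $f(z_l)-\delta_l$. So Lemma 3.1 applies within group $l$ to both points.

With $y=u$, it shows that no output of the group is farther from $u$ than $z_l$ is. Hence $\|z_l-u\|\le D:=\|z_{l_0}-u\|$ for all $l\ge l_0$. With $y=y_l$, it gives, by (3.3),

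$$(2-\overline\gamma)\,\frac{\delta_l}{2}\sum_{k\in\text{group }l}\alpha_k\;\le\;\|z_l-y_l\|^2\;\le\;\frac{\delta_l^2D^2}{\varepsilon^2}.$$

Dividing by $\delta_l$, we see that the sum of the steps in group $l$ tends to $0$. But this sum exceeds $\rho/C$ for each of the infinitely many groups that fail, a contradiction. □

**Remark 3.1.** Step 1 enters only through the bounds $0<\rho\le R\le R_0$, so the proof also covers a constant $R$, as in [1, Algorithm 3.1]. The theorem also holds if the reset is left out. In that case, under (2.1), the same counting of successes and failures gives $\delta_l\to0$ and $\sum\alpha_k=\infty$. Lemma 3.1 with $y=u$ then applies to a whole tail and gives $\sum\alpha_k<\infty$, as in [6, Lemma 4.3].

### 3.2 Convergence of Algorithm B

**Theorem 3.2.** *Under Assumption 3.1, Algorithm B satisfies $\lim_{k\to\infty}f^k_{rec}=f^*$.*

*Proof.* Suppose not, and take $u$ and $\varepsilon$ as in (2.1). Let $d_k$ be the value of $\delta_l$ when iteration $k$ begins. At that moment $l\le k$, so $d_k\ge\delta_0/\sqrt{k+1}$. Also $d_k\to0$, since otherwise $l$ is eventually constant and every later iteration lowers the record by a fixed amount. Both branches of Step 1 give

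$$f^k_{rec}-d_k\le f^k_{lev}\le f(x^k)-d_k/2.$$

By the left inequality, $f^k_{lev}\ge f(u)$ from some index $r$ on. Lemma 3.1 therefore yields

$$(2-\overline\gamma)\,\varepsilon\sum_{k\ge r}\alpha_k\le\|x^r-u\|^2.$$

By the right inequality, $\alpha_k\ge\underline\gamma\delta_0/(2C^2\sqrt{k+1})$. So the series diverges, a contradiction. □

## 4 Examples

These examples explain the formulation and are not needed for the proofs. In both, $m=1$, $\gamma_k=1$, and $X$ is the whole space.

**Example 4.1 (a reset breaks the distance inequality).** Let $f(a,b)=|a|+3|b|$, $C=\sqrt{10}$, $x^0=(1,0)$, $\delta_0=1$ and $R_0=1/4$. Then $\alpha_0=1/10$. With the subgradient $(1,3)$, the first cycle of Algorithm A outputs $(0.9,-0.3)$, of value $1.8$. Since $\sigma=1/\sqrt{10}>1/4$, the group fails and $x^1$ is reset to $(1,0)$. For the minimizer $y=0$,

$$\|x^1-y\|^2=1>0.9=\|x^0-y\|^2-2\alpha_0\big(f(x^0)-f(y)\big)+\alpha_0^2C^2.$$

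Thus inequality (3.5) of [1] holds for the output of a cycle, but can fail for the starting point of the next one.

**Example 4.2 (the success test is needed).** Let $f(x)=|x|$, $C=1$, $x^0=2$, $\delta_0=1$ and $R_0=4$, and delete the success test from Algorithm A. The first cycle ends at $x^1=1$, whose value equals the level. From then on $\alpha_k=0$ and $\sigma=1<2=R$. The level never changes, and $f^k_{rec}=1>f^*$ for all $k\ge1$.

## 5 Conclusions

Under Assumption 3.1, both convergence theorems of Yang and Wang follow from inequality (3.2). For Algorithm B it is applied to a tail of the run. For Algorithm A it is applied to one group at a time, so that no sum crosses a reset. The proofs allow the full range of parameters in [1]. They do not use the hypothesis of [1] that a minimizer exists, and they include the case $f^*=-\infty$.
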